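# Equivariant Markov kernels on Polish spaces: restriction has a left adjoint exactly along proper homomorphisms of Polish groups

Claude

*Autonomous unpublished manuscript*

A stochastic model is often required to respect a symmetry of its data. If a group $G$ acts on spaces $X$ and $Y$, and the model is a Markov kernel $k : X \to Y$, the requirement is

$$k(g\cdot x) = g\cdot k(x) \qquad \text{for all } g\in G \text{ and } x\in X, \tag{1}$$

where $G$ moves distributions by pushforward. One way to achieve this is *symmetrisation*, which starts from a kernel that is equivariant for another group $H$ and upgrades it along a homomorphism $\varphi : H\to G$. Cornish [Cor; Cor24] derives such procedures from a left adjoint $\mathsf{Ext}_\varphi$ to the functor $\mathsf{Res}_\varphi$ that restricts actions along $\varphi$. His main theorem gives a sufficient condition for this adjoint to exist.

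We replace that condition by exact criteria. Our main result concerns a continuous homomorphism $\varphi$ between arbitrary Polish groups. For Borel kernels between standard Borel spaces, and for continuous kernels between Polish spaces, **the left adjoint exists if and only if $\varphi$ has closed image and compact kernel**. For kernels between arbitrary measurable spaces, the same condition characterises when there is a left adjoint with deterministic unit that satisfies Frobenius reciprocity.

**Sufficient conditions vs. exact criteria** Theorem 1 of [Cor] assumes that all actions have orbit coequalisers preserved by tensor products. This is verified there for arbitrary topological spaces and left open for measurable spaces. We will see that it fails for every noncompact Polish group in each of the three settings above, although the left adjoint often exists.

Two results from descriptive set theory are closest to ours. The Mackey–Hjorth theorem extends a Borel or continuous action of a closed subgroup to the ambient Polish group [BK96, Theorem 2.3.5]. This is the positive direction for subgroup inclusions and deterministic maps. Solecki [Sol00] showed that every noncompact Polish group has an action whose orbits cannot be separated by countably many invariant Borel sets. This gives the negative direction in the Borel setting when $G$ is trivial. Our main contribution is the negative direction for every non-proper homomorphism of Polish groups, in both the Borel and the continuous setting. A left adjoint need not be given by an orbit space, so we must exclude every possible candidate.

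**Equivariance in Markov categories** Let $\mathsf C$ be a Markov category [Fri20]. As in [Cor], groups, homomorphisms and actions are taken in the cartesian subcategory of deterministic morphisms. We write $\mathsf C^G$ for the category of $G$-objects and equivariant morphisms, and give tensor products the diagonal action unless stated otherwise. A morphism is *invariant* if it is equivariant for the trivial action on its codomain.

We describe morphisms using variables, so that for example $g\cdot k(x)$ denotes $\mathsf{act}\circ(\mathrm{id}_G\otimes k)$. The output of a nondeterministic morphism is used only once in each expression, so our calculations are valid in any Markov category.

We use three concrete categories:

- $\mathsf{Stoch}$ consists of measurable spaces and Markov kernels.
- $\mathsf{BorelStoch}$ is its full subcategory on standard Borel spaces.
- $\mathsf{PolStoch}$ consists of Polish spaces and weakly continuous kernels.

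In the last two, deterministic morphisms are Borel, respectively continuous, functions, and the space $PY$ of distributions on a $G$-object $Y$ is again a $G$-object. We write $\mathsf{samp}:PY\to Y$ for the kernel that samples from its input. A kernel $k : X\to Y$ corresponds to a deterministic morphism $k^\sharp:X\to PY$ with $\mathsf{samp}\circ k^\sharp=k$.

**Extensions and orbit maps** An *extension* of an $H$-object $X$ is a $G$-object $L$ with an $H$-equivariant morphism $\eta:X\to\mathsf{Res}_\varphi L$ such that

$$\mathsf C^G(L,Y)\longrightarrow \mathsf C^H(X,\mathsf{Res}_\varphi Y),\qquad m\mapsto m\circ\eta \tag{2}$$

is bijective for every $G$-object $Y$. A left adjoint exists exactly when every $X$ has an extension.

We call an extension *stable* if $\eta$ is deterministic and $\eta\otimes\mathrm{id}_Y$ is an extension of $X\otimes\mathsf{Res}_\varphi Y$ for every $G$-object $Y$. A *stable left adjoint* is one given by stable extensions. Stability is the Frobenius reciprocity law

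$$\mathsf{Ext}_\varphi(X\otimes\mathsf{Res}_\varphi Y)\cong \mathsf{Ext}_\varphi X\otimes Y.$$

When $X$ is the monoidal unit $I$, this is the formula that [Cor] uses for computation.

An *orbit map* of an $H$-object $W$ is a deterministic invariant morphism $q:W\to Q$ with the following property: for every object $Y$ with the trivial action, each invariant morphism out of $W\otimes Y$ factors uniquely through $q\otimes \mathrm{id}_Y$. It follows that $q\otimes\mathrm{id}_Y$ is epic and is itself an orbit map. These are the coequalisers assumed in [Cor], which we take to be deterministic.[^1]

[^1]: Determinism is automatic in positive Markov categories, which include our three examples. The morphism $(q\otimes q)\circ\mathsf{copy}$ is invariant, so it equals $\Delta\circ q$ for some $\Delta$. Both marginals of $\Delta$ are identities, and positivity then gives $\Delta=\mathsf{copy}$ [Fri20, Proposition 12.14].

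For an $H$-object $X$, we always let $H$ act on $G\otimes X$ by

$$h\cdot(g,x)=(g\,\varphi(h)^{-1},\,h\cdot x). \tag{3}$$

**Theoretical results** We first weaken the hypothesis of [Cor] to the actions (3) and strengthen its conclusion to stability. In this form the theorem has a converse. For cartesian categories, the connection between Frobenius reciprocity and orbit coequalisers appears in [Tow14].

**Theorem 1.** *Let $\varphi:H\to G$ be a homomorphism of groups in any Markov category. An $H$-object $X$ has a stable extension if and only if $G\otimes X$ has an orbit map.*

Randomness allows all these orbit maps to be built from one morphism. A *cut-off* for $\varphi$ is a morphism $\beta:G\to H$, possibly stochastic, such that $\beta(\varphi(h)g)=h\,\beta(g)$. This is an analogue of Bruhat's cut-off functions on locally compact groups. Given $\beta$, define $e_X:G\otimes X\to G\otimes X$ by

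$$e_X(g,x)=\beta(g^{-1})^{-1}\cdot(g,x). \tag{4}$$

This is the kind of averaging used in probabilistic symmetrisation [Kim+23].

**Theorem 2.** *Let $\varphi$ be a homomorphism of groups in a Markov category, and suppose it has a cut-off. Then $e_X$ is idempotent. If $e_X=s\circ q$ with $q\circ s=\mathrm{id}$ and $q$ deterministic, then $q$ is an orbit map, so $X$ has a stable extension. Such a splitting always exists in $\mathsf{Stoch}$, $\mathsf{BorelStoch}$ and $\mathsf{PolStoch}$.*

For Polish groups, a cut-off is also necessary. Call $\varphi$ *proper* if its image is closed and its kernel is compact. The following is our main result.

**Theorem 3.** *For a continuous homomorphism $\varphi:H\to G$ of Polish groups, the following are equivalent.*

1. *$\varphi$ is proper.*
2. *$\varphi$ has a cut-off in $\mathsf{PolStoch}$.*
3. *$\varphi$ has a cut-off in $\mathsf{BorelStoch}$.*
4. *$\mathsf{Res}_\varphi$ has a left adjoint for $\mathsf C=\mathsf{PolStoch}$.*
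5. *$\mathsf{Res}_\varphi$ has a left adjoint for $\mathsf C=\mathsf{BorelStoch}$.*
6. *$\mathsf{Res}_\varphi$ has a stable left adjoint for $\mathsf C=\mathsf{Stoch}$.*

*When these hold, the adjoints in 4 and 5 can be taken to be stable. Moreover, there is a locally compact Polish $H$-space $T$, depending only on $H$, that has no extension in $\mathsf{PolStoch}$ or $\mathsf{BorelStoch}$ along any non-proper $\varphi$.*

When $\varphi$ is not proper, some objects still have extensions, and in the Borel setting we can say which. For a point $x$ of an $H$-space $X$, let $S_x$ be the closure in $G$ of the image under $\varphi$ of the stabiliser of $x$. Write

$$(g,x)\approx(g',x')\iff x'=h\cdot x\ \text{ and }\ g'\varphi(h)\in gS_x\ \text{ for some } h\in H.$$

**Theorem 4.** *Let $\varphi:H\to G$ be any continuous homomorphism of Polish groups. A standard Borel $H$-space $X$ has an extension in $\mathsf{BorelStoch}$ if and only if the classes of $\approx$ are the fibres of a Borel surjection from $G\times X$ onto a standard Borel space. That space is then the extension.*

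**Stable extensions from orbit maps** We begin with the two abstract results.

*Proof of Theorem 1.* We first make an observation. Suppose $L$ is a $G$-object and $q:G\otimes X\to L$ is an orbit map satisfying

$$q(g'g,x)=g'\cdot q(g,x). \tag{5}$$

Then $\eta(x)=q(1,x)$ is an extension. It is equivariant because $q(1,h\cdot x)=q(\varphi(h),x)=\varphi(h)\cdot\eta(x)$.

To check (2), let $k:X\to\mathsf{Res}_\varphi Y$ be equivariant. The morphism $g\cdot k(x)$ is invariant under (3), so it equals $m(q(g,x))$ for a unique $m$. Then $m\circ\eta=k$, and

$$m(g'\cdot q(g,x))=g'g\cdot k(x)=g'\cdot m(q(g,x)).$$

Cancelling $\mathrm{id}_G\otimes q$ shows that $m$ is equivariant. Any equivariant $m'$ with $m'\circ\eta=k$ satisfies $m'(q(g,x))=m'(g\cdot\eta(x))=g\cdot k(x)$, so $m'=m$. This proves the observation.

Now let $q:G\otimes X\to L$ be any orbit map. The morphism $q(g'g,x)$ is invariant in $(g,x)$, so it factors through $\mathrm{id}_G\otimes q$. This defines a morphism $G\otimes L\to L$ satisfying (5). It is deterministic and satisfies the action axioms, since these equations hold after precomposing with the deterministic epimorphisms $\mathrm{id}\otimes q$. Hence $\eta(x)=q(1,x)$ is a deterministic extension.

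For a $G$-object $Y$, consider the deterministic isomorphism $(g,x,y)\mapsto(g,x,g\cdot y)$. It carries the action (3) on $G\otimes(X\otimes\mathsf{Res}_\varphi Y)$ to the action that is (3) on $G\otimes X$ and trivial on $Y$. Therefore $(g,x,y)\mapsto(q(g,x),g\cdot y)$ is an orbit map. It satisfies (5), so the observation shows that $\eta\otimes\mathrm{id}_Y$ is an extension.

Conversely, let $\eta:X\to \mathsf{Res}_\varphi L$ be a stable extension. Put $q(g,x)=g\cdot\eta(x)$, which is deterministic and invariant. Give objects $Y$ and $S$ trivial actions, and let $f:G\otimes X\otimes Y\to S$ be invariant. Then $f(g^{-1},x,y)$ is an invariant morphism on $X\otimes\mathsf{Res}_\varphi(G\otimes Y)$, where $G$ acts on itself by left multiplication. By stability, there is a unique $G$-invariant $n:L\otimes G\otimes Y\to S$ with

$$n(\eta(x),g,y)=f(g^{-1},x,y).$$

The $G$-invariant morphisms $n$ correspond bijectively to morphisms $m:L\otimes Y\to S$, through $n(l,g,y)=m(g^{-1}\cdot l,y)$ and $m(l,y)=n(l,1,y)$. Under this correspondence the displayed equation becomes $m\circ(q\otimes\mathrm{id}_Y)=f$. Thus $q$ is an orbit map. ∎

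*Proof of Theorem 2.* Write $W=G\otimes X$, $e=e_X$ and $\gamma(g,x)=\beta(g^{-1})$. Then $\gamma(h\cdot w)=h\,\gamma(w)$, so

$$e(h\cdot w)=(h\,\gamma(w))^{-1}\cdot(h\cdot w)=e(w).$$

Thus $e$ is invariant. If $f:W\otimes Y\to S$ is invariant, with $Y$ carrying the trivial action, then

$$f\circ(e\otimes\mathrm{id}_Y)=f, \tag{6}$$

because invariance allows the output of $\gamma$ to be discarded. In particular $e\circ e=e$.

Given a splitting as in the statement, $q=q\circ e$ is invariant. By (6), every invariant $f$ equals $f\circ(s\otimes\mathrm{id})\circ(q\otimes\mathrm{id})$. This factorisation is unique because $q\otimes\mathrm{id}$ has a right inverse. So $q$ is an orbit map.

It remains to split $e$ in the three concrete categories. All idempotents split in $\mathsf{BorelStoch}$ [Fri+23]. For our particular $e$, an equaliser construction in the spirit of that work handles the three cases together.

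A deterministic morphism into $PW$ is determined by its composite with $\mathsf{samp}$. This is immediate for functions. In $\mathsf{Stoch}$, a deterministic kernel takes values in $\{0,1\}$-valued measures. Under such a measure on $PW$, each evaluation $\nu\mapsto\nu(B)$ almost surely equals its mean, so these means determine the measure.

It follows that $e^\sharp$ is invariant, and (6) gives $e^\sharp\circ e=e^\sharp$. This says that $e^\sharp$ takes values in the subspace

$$Q=\{\mu\in PW : (e^\sharp)_*\mu=\delta_\mu\}.$$

Since $Q$ is the equaliser of two maps $PW\to PPW$, it is Borel in the case of $\mathsf{BorelStoch}$ and closed in the case of $\mathsf{PolStoch}$. So it is an object of the relevant category. Let $q:W\to Q$ be the corestriction of $e^\sharp$, and let $s:Q\to W$ be the restriction of $\mathsf{samp}$. Then $s\circ q=e$, and $q\circ s=\mathrm{id}_Q$ by the definition of $Q$. ∎

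**Cut-offs for proper homomorphisms** From now on, $\varphi$ is a continuous homomorphism of Polish groups, $N$ is its kernel, and $K$ is the closure of its image. We use the following standard facts [Kec95; BK96].

- **(F1)** A Borel action of a Polish group on a standard Borel space has Borel orbits and closed stabilisers.
- **(F2)** Between standard Borel spaces, a function with analytic graph is Borel, and a countable-to-one Borel function has Borel image.
- **(F3)** A nonmeagre analytic subgroup of a Polish group is open, and hence closed.
- **(F4)** The coset space of a closed subgroup of a Polish group is Polish, and the projection onto it is open. A continuous surjective homomorphism of Polish groups is open.

**Lemma 5.** *A proper homomorphism has a cut-off in $\mathsf{PolStoch}$.*

*Proof.* We first obtain a continuous kernel $\sigma:K\backslash G\to G$ with $\sigma(Kg)$ concentrated on $Kg$. Such sections of open maps are known [RSS97; BK02], and we recall the argument.

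Under the bounded Lipschitz norm of a complete compatible metric on $G$, the space $PG$ embeds as a closed convex subset of a Banach space [Dud02, Chapter 11]. The distributions concentrated on a given coset form a nonempty closed convex set. This set depends lower semicontinuously on the coset: its finitely supported members are dense in it, and their atoms can be moved slightly into any nearby coset because the projection is open. Michael's theorem [Mic56] states that a lower semicontinuous map from a paracompact space to the nonempty closed convex subsets of a Banach space has a continuous selection. This gives $\sigma$.

Let $\kappa(g)$ be the law of $g(g')^{-1}$, where $g'\sim\sigma(Kg)$. This is a continuous kernel $G\to K$ with $\kappa(ag)=a\cdot\kappa(g)$ for $a\in K$.

Let $\nu$ be the Haar probability measure of $N$, and put $\lambda(\varphi(h))=h\cdot\nu$. This is a well-defined $H$-equivariant kernel $K\to H$. It is continuous because $\varphi:H\to K$ is open. Then $\beta=\lambda\circ\kappa$ is a cut-off. ∎

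**Detecting non-properness** Fix a compatible right-invariant metric $d$ on $H$ and write $|h|=d(h,1)$. Then $|h^{-1}|=|h|$ and $|hh'|\le|h|+|h'|$.

The next lemma supplies elements that are close to the identity in $G$ but far from it in $H$, even after prescribed translations on both sides. When $G$ is trivial, it is the compactness criterion of Solecki and Uspenskij [Sol00; Usp08]. The covering argument in its proof is the standard one for that case.

**Lemma 6.** *If $\varphi$ is not proper, there is $\varepsilon\in(0,1]$ with the following property. For every finite $F\subseteq H$ and every neighbourhood $U$ of $1$ in $G$, some $h\in\varphi^{-1}(U)$ satisfies $|ahb|\ge2\varepsilon$ for all $a,b\in F$.*

*Proof.* Suppose there is no such $\varepsilon$. Then for every neighbourhood $V$ of $1$ in $H$, there are a finite $F\subseteq H$ and an open $U\ni1$ in $G$ with

$$\varphi^{-1}(U)\subseteq FVF. \tag{7}$$

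We show that $\varphi$ is proper.

*The image is closed.* By (7), the nonempty open subset $U\cap K$ of $K$ is covered by the finitely many closed sets $\varphi(a)\overline{\varphi(V)}\varphi(b)$ with $a,b\in F$. Hence $\overline{\varphi(V)}$ has nonempty interior in $K$. By translation, the image of every nonempty open subset of $H$ is somewhere dense in $K$. Closed nowhere dense subsets of $K$ therefore have nowhere dense preimages. By the Baire category theorem in $H$, the analytic subgroup $\varphi(H)$ is nonmeagre in $K$. It is closed by (F3).

*The kernel is compact.* We use the following claim. If $N=E(A_1\cup\dots\cup A_r)$ with $E\subseteq N$ finite and $A_i\subseteq N$, then $N=E'A_iA_i^{-1}$ for some $i$ and some finite $E'\subseteq N$.

To prove it, suppose $N\ne EA_rA_r^{-1}$ and choose $n\in N\setminus EA_rA_r^{-1}$. Then $nA_r$ is disjoint from $EA_r$, so $A_r\subseteq n^{-1}E(A_1\cup\dots\cup A_{r-1})$. Consequently

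$$N=(E\cup En^{-1}E)(A_1\cup\dots\cup A_{r-1}).$$

The claim follows by induction on $r$, since the case $r=0$ cannot occur.

By (7), the sets $N\cap aVb$ with $a,b\in F$ cover $N$. Applying the claim and using normality of $N$, we obtain

$$N=E'a(N\cap VV^{-1})a^{-1}$$

for some $a\in F$. Conjugating gives $N=(a^{-1}E'a)(N\cap VV^{-1})$. Thus finitely many left translates of any identity neighbourhood of $N$ cover $N$. Taking inverses gives the same for right translates. So $N$ is totally bounded in its two-sided uniformity. This uniformity is complete for a Polish group, and hence $N$ is compact. ∎

**A test space** Let $\Lambda$ be the set of $1$-Lipschitz functions $(H,d)\to[0,1]$, with the topology of pointwise convergence. This is a compact metrisable space, in which convergence can be checked on a countable dense subset of $H$. The formula $(h\cdot f)(a)=f(ah)$ defines an action on $\Lambda$, since $d$ is right-invariant. The action is continuous because

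$$|f'(ah')-f(ah)|\le d(ah',ah)+|f'(ah)-f(ah)|.$$

Let $Z=\Lambda^{\mathbb N}\setminus\{0\}$, a locally compact Polish $H$-space. Let $O_i\subseteq Z$ be the open set where the $i$th coordinate is nonzero, and let $Z_i\subseteq O_i$ be the closed invariant subset of $Z$ where all other coordinates vanish. The sets $O_i$ cover $Z$, and $O_i$ meets $Z_j$ only when $i=j$. So the family $(Z_i)$ is locally finite.

With $J=\{0,1,\frac12,\frac13,\dots\}$ carrying the trivial action, define

$$T=(Z\times\{0\})\ \cup\ \bigcup_{i}\,(Z_i\times J).$$

This is a closed invariant subset of $Z\times J$, and hence a locally compact Polish $H$-space. We identify $Z$ with $Z\times\{0\}$.

When $\varphi$ is not proper, we fix $\varepsilon$ from Lemma 6 and define $u\in\Lambda$ by

$$u(a)=\max(0,\varepsilon-|a|).$$

**The continuous obstruction** A continuous equivariant kernel from $T$ to a Polish $G$-space must identify infinitely many separated points. We then argue as in the usual proof that the sequential fan is not first countable.

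**Proposition 7.** *If $\varphi$ is not proper, then $T$ has no extension in $\mathsf{PolStoch}$.*

*Proof.* Let $a_0=1,a_1,a_2,\dots$ be dense in $H$. By Lemma 6, choose $h_n$ such that $\varphi(h_n)\to1$ and $|ah_nb|\ge2\varepsilon$ for all $a,b\in\{a_0^{\pm1},\dots,a_n^{\pm1}\}$. For $n\ge i$ we have $u(a_ih_n)=u(a_ih_n^{-1})=0$. Therefore $h_n\cdot u\to0$ and $h_n^{-1}\cdot u\to0$ in $\Lambda$.

Suppose $\eta:T\to \mathsf{Res}_\varphi L$ is an extension. Let $u_i\in Z_i$ be the point with $i$th coordinate $u$, and put $\mu=\eta(u_0,0)\in PL$.

Fix $i\ge1$. Let $z_n\in Z$ have $u$ in coordinate $0$, have $h_n^{-1}\cdot u$ in coordinate $i$, and vanish elsewhere. Then $z_n\to u_0$ and $h_n\cdot z_n\to u_i$. Since $G$ acts continuously on $PL$,

$$\eta(u_i,0)=\lim_n\ \varphi(h_n)\cdot\eta(z_n,0)=\mu.$$

As $PL$ is metrisable and $\eta$ is continuous, we can choose $t_i\in J\setminus\{0\}$ with $\eta(u_i,t_i)\to\mu$. Consider the invariant set

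$$A=\bigcup_i\,(Z_i\times\{t_i\})=T\cap\bigcup_i\,(O_i\times\{t_i\}).$$

It is closed by local finiteness, and open by the second description. Its indicator is thus an invariant morphism $T\to\{0,1\}$, and must factor through $\eta$. So there is a continuous $m:L\to[0,1]$ with $1_A(t)=\int m\,d\eta(t)$ for all $t\in T$. But then

$$1=\int m\,d\eta(u_i,t_i)\longrightarrow\int m\,d\mu=1_A(u_0,0)=0,$$

which is a contradiction. ∎

**The measurable obstruction** Let $\Omega=\{0,1\}^{\mathbb N}$ carry the fair coin measure, and write $x\sim y$ when $x$ and $y$ differ in finitely many places. By Kolmogorov's zero–one law, a $\sim$-invariant Borel function from $\Omega$ to a standard Borel space is almost surely constant.

The next construction is of Glimm–Effros type, as in [Sol00]. The additional feature we need is the map $\tau$, which trivialises the cocycle $c$ once it is pushed into $G$.

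**Lemma 8.** *If $\varphi$ is not proper, there are Borel maps $\iota:\Omega\to Z$ and $\tau:\Omega\to G$, and elements $c(x,y)\in H$ for $x\sim y$, such that*

$$\iota(x)=c(x,y)\cdot\iota(y),\qquad \tau(x)=\varphi(c(x,y))\,\tau(y), \tag{8}$$

*and the map $(h,x)\mapsto h\cdot\iota(x)$ is countable-to-one.*

*Proof.* Fix a complete compatible metric $\rho$ on $G$. We choose $h_0,h_1,\ldots\in H$ recursively, writing $p_n(x)=h_0^{x_0}\cdots h_{n-1}^{x_{n-1}}$. Each $p_n$ takes finitely many values, so Lemma 6 provides $h_n$ such that, for all $x,y\in\Omega$,

$$\rho\big(\varphi(p_n(x)h_n),\varphi(p_n(x))\big)<2^{-n},\qquad |p_n(x)\,h_n\,p_n(y)^{-1}|\ge2\varepsilon. \tag{9}$$

The first inequality shows that $\tau(x)=\lim_n\varphi(p_n(x))$ exists and is continuous in $x$.

For $x\sim y$, the element $p_n(x)p_n(y)^{-1}$ is the same for all $n$ beyond the last disagreement. Call it $c(x,y)$. Then $c(x,y)c(y,z)=c(x,z)$, and passing to the limit gives the second equation in (8). If $x\ne y$ last disagree at $n$, then $c(x,y)=p_n(x)h_n^{\pm1}p_n(y)^{-1}$. By (9), taking an inverse if necessary,

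$$|c(x,y)|\ge2\varepsilon\qquad\text{whenever } x\sim y \text{ and } x\ne y. \tag{10}$$

Reindex the coordinates of $Z$ by pairs $(i,j)\in\mathbb N\times\{0,1\}$, and define

$$\iota(x)_{i,j}=\sup\{c(x,y)\cdot u\ :\ y\sim x,\ y_i=j\}.$$

This pointwise supremum lies in $\Lambda$. It is Borel in $x$, since it ranges over countably many finite modifications of $x$. The cocycle identity gives the first equation in (8).

By (10), $u(a\,c(x,y))=0$ whenever $|a|\le\varepsilon$ and $y\ne x$. Hence, for $|a|\le\varepsilon$,

$$\iota(x)_{i,j}(a)=\begin{cases}u(a)&\text{if }x_i=j,\\0&\text{otherwise.}\end{cases} \tag{11}$$

In particular $\iota(x)\neq0$, so $\iota(x)\in Z$.

Suppose $h\cdot\iota(y)=\iota(x)$, where $x,y\in\Omega$ are arbitrary and $|h|\le\varepsilon$. Evaluating coordinate $(i,x_i)$ at $1$ gives $\iota(y)_{i,x_i}(h)=\varepsilon$ for every $i$. By (11), this forces $y=x$ and $u(h)=\varepsilon$, so $h=1$.

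It follows that distinct pairs $(h,x)$ and $(h',x')$ with $h\cdot\iota(x)=h'\cdot\iota(x')$ satisfy

$$d(h^{-1},h'^{-1})=|h^{-1}h'|>\varepsilon.$$

Since $H$ is separable, each fibre is countable. ∎

**Proposition 9.** *If $\varphi$ is not proper, then $T$ has no extension in $\mathsf{BorelStoch}$, and $G\otimes Z$ has no orbit map in $\mathsf{Stoch}$.*

*Proof.* By Lemma 8, the preimage under $\iota$ of any $H$-orbit is countable. In both cases we contradict this by finding an orbit whose preimage has full measure.

Suppose first that $\eta:T\to \mathsf{Res}_\varphi L$ is an extension in $\mathsf{BorelStoch}$. By (8), the Borel function

$$\nu(x)=\tau(x)^{-1}\cdot\eta(\iota(x))\in PL$$

is $\sim$-invariant. It is therefore constant on a set $\Omega_0$ of full measure.

Fix $x\in\Omega_0$ and let $A=H\cdot\iota(x)$, which is Borel by (F1). The extension property gives a $G$-invariant Borel function $m:L\to[0,1]$ with $1_A(t)=\int m\,d\eta(t)$ for all $t\in T$. For $y\in\Omega_0$, invariance of $m$ gives

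$$1_A(\iota(y))=\int m\,d\nu(y)=\int m\,d\nu(x)=1.$$

So $\iota(\Omega_0)\subseteq A$, a contradiction.

Suppose next that $q:G\otimes Z\to Q$ is an orbit map in $\mathsf{Stoch}$. Put $w(x)=(\tau(x)^{-1},\iota(x))$. By (3) and (8), $w(x)=c(x,y)\cdot w(y)$ whenever $x\sim y$. The set

$$R=\{(h\cdot w(x),\,x): h\in H,\ x\in\Omega\}\subseteq(G\times Z)\times\Omega$$

is Borel by Lemma 8 and (F2). It is invariant when $H$ acts trivially on $\Omega$. Hence there is a measurable $m:Q\times\Omega\to[0,1]$ with

$$1_R(v,x)=\int m(t,x)\,q(dt\mid v)\qquad\text{for all } v\in G\times Z \text{ and } x\in\Omega.$$

The function $m$ is measurable for $\sigma(\mathcal A)\otimes\mathcal B(\Omega)$, for some countable algebra $\mathcal A$ of measurable subsets of $Q$. For each $B\in\mathcal A$, the Borel function $x\mapsto q(B\mid w(x))$ is $\sim$-invariant. So the restriction of $q(\,\cdot\mid w(x))$ to $\sigma(\mathcal A)$ is the same for all $x$ in a set $\Omega_0$ of full measure.

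For $x,y\in\Omega_0$ we obtain $1_R(w(y),x)=1_R(w(x),x)=1$. Thus $\iota(y)\in H\cdot\iota(x)$, again a contradiction. ∎

*Proof of Theorem 3.* Lemma 5 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 2 gives $2\Rightarrow4$, $3\Rightarrow5$ and $3\Rightarrow6$, with stable adjoints in each case. Proposition 7 gives $4\Rightarrow1$. Proposition 9 gives $5\Rightarrow1$ and, together with Theorem 1, also $6\Rightarrow1$. These two propositions prove the statement about $T$. ∎

**Extensions of individual objects** We turn to the criterion for a single Borel $H$-space.

*Proof of Theorem 4.* We first show that

$$(g,x)\approx(g',x')\iff g\cdot k(x)=g'\cdot k(x')\ \text{ for all } k, \tag{12}$$

where $k$ ranges over $H$-equivariant kernels from $X$ to standard Borel $G$-spaces.

For the forward direction, the stabiliser of the distribution $k(x)$ is closed by (F1), and so contains $S_x$. If $h$ witnesses $\approx$, then $g'\cdot k(x')=g'\varphi(h)\cdot k(x)=g\cdot k(x)$.

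For the converse, define $k:X\to (G/S_x)\sqcup\{*\}$ by $k(h\cdot x)=\varphi(h)S_x$, with value $*$ off the orbit of $x$. This function is well defined and equivariant, and it is Borel by (F1) and (F2). For this $k$, the equation $g\cdot k(x)=g'\cdot k(x')$ is the definition of $\approx$. This proves (12), which also shows that $\approx$ is an equivalence relation preserved by left multiplication by $G$.

Suppose $q:G\times X\to L$ is a Borel surjection as in the statement. Define $g'\cdot q(g,x)=q(g'g,x)$ and $\eta(x)=q(1,x)$. The action is Borel by (F2), and $\eta$ is $H$-equivariant. Given an equivariant kernel $k:X\to\mathsf{Res}_\varphi Y$, the formula $m(q(g,x))=g\cdot k(x)$ defines a function $L\to PY$ by (12), and this is Borel by (F2). It is the unique equivariant kernel with $m\circ\eta=k$.

Conversely, suppose $\eta:X\to\mathsf{Res}_\varphi L$ is an extension. We show first that $\eta$ is deterministic. There is an equivariant kernel $m:L\to PL$ with $m\circ\eta=\eta^\sharp$. Then $\mathsf{samp}\circ m\circ\eta=\eta$, so $\mathsf{samp}\circ m=\mathrm{id}_L$ by uniqueness. A distribution on $PL$ with barycentre $\delta_l$ is concentrated at $\delta_l$, so $m$ is the function $l\mapsto\delta_l$. The equation $m\circ\eta=\eta^\sharp$ now shows that each $\eta(x)$ is a Dirac measure.

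Thus $q(g,x)=g\cdot\eta(x)$ is a Borel function. Every $k$ in (12) factors equivariantly through $\eta$, and $\eta$ is itself such a $k$. So the fibres of $q$ are the classes of $\approx$.

Finally, $q$ is surjective. Otherwise its image would miss an entire $G$-orbit, which is Borel by (F1). The indicator of that orbit and the zero function would be distinct invariant morphisms with the same composite with $\eta$. ∎

**Practical methodology** In our three categories, a cut-off gives an explicit sampler for the adjunction. The points of $\mathsf{Ext}_\varphi X$ are the distributions $\mu=e_X(g,x)$ from (4). The $G$-equivariant kernel corresponding to $k$ acts on such a point as follows:

$$(g',x')\sim\mu,\qquad y\sim k(x'),\qquad\text{return } g'\cdot y.$$

Symmetrisation itself needs extensions only of objects of the form $\mathsf{Res}_\varphi X$, and [Cor24, Theorem 5.1] gives a sufficient condition for these. Here too we obtain an exact answer.

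**Corollary 10.** *Let $\varphi : H \to G$ be a continuous homomorphism of Polish groups, and let $K=\overline{\varphi(H)}$. In $\mathsf{PolStoch}$, every $\mathsf{Res}_\varphi X$ has the extension $G/K\otimes X$. In $\mathsf{BorelStoch}$, every $\mathsf{Res}_\varphi X$ has an extension if and only if $\varphi(H)$ is closed, and the same formula then applies.*

*Proof.* For kernels between $G$-objects, $H$-equivariance and $K$-equivariance coincide if the kernels and actions are continuous, or if $\varphi(H)=K$. In these cases we may replace $\varphi$ by the proper inclusion $K\to G$.

By Lemma 5 and Theorem 2, there is an orbit map $q:G\to Q$ for the action (3) of $K$ on $G\otimes I$. By stability, $Q\otimes X$ is the required extension. The projection $G\to G/K$ factors through $q$ by invariance. Conversely, $q$ factors through the projection, by (F4) in the continuous case and (F2) in the Borel case. Both maps are epic and $G$-equivariant, so $Q\cong G/K$.

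Now suppose $\mathsf{Res}_\varphi G$ has an extension in $\mathsf{BorelStoch}$, and take the surjection $q$ from Theorem 4. Each $S_x$ is trivial, so the fibres of the Borel function $x\mapsto q(x^{-1},x)$ are the cosets $\varphi(H)x$. On $K$, this function is invariant under a dense subgroup. It is therefore constant on a comeagre subset of $K$, by the topological zero–one law [Kec95, Theorem 8.46]. So $\varphi(H)$ is nonmeagre in $K$, and is closed by (F3). ∎

**Applications** Taking $G$ trivial in Theorems 1 and 3 determines the scope of the hypothesis of [Cor] for Polish groups.

**Corollary 11.** *Let $H$ be a Polish group, and let $\mathsf C$ be $\mathsf{Stoch}$, $\mathsf{BorelStoch}$ or $\mathsf{PolStoch}$. Every $H$-object in $\mathsf C$ has an orbit map if and only if $H$ is compact.*

The question about $\mathsf{Stoch}$ raised in [Cor] thus has a negative answer for every noncompact Polish group. Theorem 2 still gives stable left adjoints in all three categories for many such groups, as the following cut-offs show.

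- For the inclusion of $H$ in a topological semidirect product $M\rtimes H$ of Polish groups, take the projection onto $H$.
- For $\mathrm{SL}_n(\mathbb R)\to\mathrm{GL}_n(\mathbb R)$, take $\beta(g)=g\,\mathrm{diag}(1/\det g,1,\dots,1)$.
- For $\mathbb Z^n\to\mathbb R^n$, take the law of $\lfloor g+U\rfloor$ with $U$ uniform on $[0,1]^n$. This kernel is continuous, whereas no deterministic cut-off can be.

In the other direction, the angle map $\mathbb R\to \mathrm{SO}(2)$ has noncompact kernel, and an irrational rotation $\mathbb Z\to\mathrm{SO}(2)$ has non-closed image. Neither admits a left adjoint in $\mathsf{BorelStoch}$ or $\mathsf{PolStoch}$. For the irrational rotation, Theorem 4 shows that $I$ nevertheless has the Borel extension $I$, and Corollary 10 shows that this extension is not stable.

Our classification has two limits. It does not cover standard Borel groups with no compatible Polish topology, although Theorems 1 and 2 apply to them. In $\mathsf{Stoch}$, it concerns only stable left adjoints.
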